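# Convex Quadratic Maximization under Homogeneous Linear Constraints: Keeping the Ratio 2/π with Small or No Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two randomized algorithms for maximizing a positive semidefinite quadratic form over $x\in\{-1,1\}^n$ subject to $m$ homogeneous linear equations. For feasible instances, Bertsimas and Ye obtained the ratio $2/\pi$ with a relative root mean square violation of at most $0.603$ in each equation. Our first algorithm has ratio $2/\pi-\epsilon$ and returns a point of $[-1,1]^n$ that satisfies all equations exactly and has at most $m$ non-boolean coordinates. Rounding these coordinates gives relative violation at most $1/\sqrt n$. For fixed $\epsilon$ the running time is $2^{O(m)}$ times a polynomial. Our second algorithm keeps the ratio $2/\pi$ and reduces the relative violation to any $\delta>0$, for any number of equations, in time $2^{O(1/\delta^2)}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, the exponents $O(m)$ and $O(1/\delta^2)$ are optimal.

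**Key words.** Quadratic optimization, linear constraints, semidefinite relaxation, determinant maximization, randomized rounding

## 1 Introduction

Let $Q\in\Re^{n\times n}$ be a rational positive semidefinite matrix, and let $A$ be a rational matrix with rows $a_1',\dots,a_m'$, where $m\ge1$. We study the problem

$$
\text{(QP)}\qquad
\begin{aligned}
Z_{QP}=\text{Maximize}\quad & q(x):=x'Qx\\
\text{subject to}\quad & Ax=0,\\
& x_j^2=1,\quad j=1,\dots,n,
\end{aligned}
$$

together with its continuous version

$$
Z_K=\max_{y\in K}q(y),\qquad K=\{y\in[-1,1]^n: Ay=0\}.
$$

Whenever (QP) is feasible, $Z_{QP}\le Z_K$. Maximum bisection is the case in which $Q$ is a graph Laplacian and $A=e'$, where $e$ is the vector of ones. With further rows one can require that several overlapping sets, or several weightings of the nodes, be split evenly. Deciding feasibility is NP-hard even for $m=1$, where it is the partition problem. An algorithm for general $A$ must therefore relax the equations or the boolean constraints.

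Without equations, Nesterov [17] proved the ratio $2/\pi$ for the rounding of Goemans and Williamson [12]. Briët, Regev and Saket [7] showed that any larger constant is NP-hard to achieve. For feasible instances of (QP), Bertsimas and Ye [6, Theorem 4] round a single semidefinite relaxation, of value $Z_{SD}$, to a boolean vector $\hat x$ with

$$
\mathrm E[a_i'\hat x]=0,\qquad
\frac{\sqrt{\mathrm E[(a_i'\hat x)^2]}}{\|a_i\|\,\|\hat x\|}\le\sqrt{\frac{\pi-2}{\pi}}\approx0.603,\qquad
\mathrm E[q(\hat x)]\ge\frac2\pi Z_{SD}\ge\frac2\pi Z_{QP}. \tag{1}
$$

We call the middle quotient the *relative violation*. It is at most 1 for every vector.

For points that satisfy the equations exactly, Nesterov [18] and Nemirovski, Roos and Terlaky [16] give the ratio $\Omega(1/\log n)$ on $K$. There are also Grothendieck-type inequalities for quotients of $L_1$, due to Kislyakov and Pisier (see [19]), whose constants depend on the subspace that is factored out. We know of no earlier method that reaches a ratio near $2/\pi$ on $K$ for general $A$, even for fixed $m$.

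More is known for cut objectives under cardinality constraints. Raghavendra and Tan [20] and Austrin, Benabbas and Georgiou [3] treat bisection, and Makarychev, Pittu and Vakilian [14] treat several cardinality constraints. Abbasi-Zadeh et al. [1] allow $m$ overlapping cardinality constraints, each violated by at most $\delta n$, in time $n^{\mathrm{poly}(\log m/\delta)}$. These analyses proceed edge by edge and do not cover a general $Q\succeq0$.

This paper contains three results. Here "poly" is a polynomial in the input length whose degree is an absolute constant.

1. In time $2^{O(m\epsilon^{-2}\log(1/\epsilon))}\,\mathrm{poly}$ we find a vertex of $K$ with expected value at least $(2/\pi-\epsilon)Z_K$ (Theorem 1). Rounding it reduces the relative violation from $0.603$ to $1/\sqrt n$. There is no violation if $A$ is totally unimodular and (QP) is feasible. For fixed $\epsilon$ and $m=O(\log n)$ the time is polynomial.

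2. For feasible (QP) and any $m$, we keep the ratio $2/\pi$ and replace $0.603$ by any $\delta>0$, with a subgaussian tail, in time $2^{O(1/\delta^2)}\,\mathrm{poly}$ (Theorem 2). For fixed $\delta$, all rows can be controlled simultaneously in expected polynomial time, at an arbitrarily small loss in the ratio.

3. Under the randomized Gap Exponential Time Hypothesis, exponents of order $m$ and $1/\delta^2$ are necessary for every ratio above $1/2$ (Theorem 3).

Our ratios refer to the true optimum and not to $Z_{SD}$. For points of $K$ this is unavoidable, by an example of the kind used in [16]. Let the rows of $U$ form a $\frac12$-net of the unit sphere of $\Re^k$, let $\ker A$ be the range of $U$, and let $q(Ut)=\|t\|^2$. The matrix $UU'$ shows that $Z_{SD}\ge k$, while $Z_K<2$.

As in [6], we neglect numerical precision. Arithmetic is exact, normal variables can be sampled, and semidefinite and determinant maximization problems are counted as solvable in polynomial time (see [21]).

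## 2 Semidefinite relaxations with small covariance

Bertsimas and Ye read a semidefinite solution as the covariance matrix of a centered normal vector. We also allow a mean $\mu$, and we look for a solution in which the covariance is small.

A *relaxation* is a compact set $\mathcal R$ of pairs $(\mu,X)$ defined by the semidefinite constraint $X\succeq\mu\mu'$ and finitely many linear constraints. We write $\Sigma=X-\mu\mu'$. A vector $x$ is *represented* in $\mathcal R$ if $(x,xx')\in\mathcal R$. Given a matrix $G$ with $n$ columns, we seek a pair in $\mathcal R$ with $G\Sigma G'\preceq I$.

The idea of reducing correlations before rounding is due to Barak, Raghavendra and Steurer [5] and Raghavendra and Tan [20], who condition a solution of a semidefinite hierarchy; see also [13]. We branch instead, and measure progress by a log-determinant. A similar quantity bounds the entropy loss in Eldan's decomposition of probability measures [11]. Put

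$$
M(\mu,X)=\begin{pmatrix}1&(G\mu)'\\ G\mu& I+GXG'\end{pmatrix},\qquad
\Psi(\mu,X)=\ln\det M(\mu,X)=\ln\det(I+G\Sigma G').
$$

The matrix $M$ is affine in $(\mu,X)$ and positive definite on $\mathcal R$, so $\Psi$ is concave.

**The determinant search (DS)**

Start with the single node $\mathcal R$, and process each node $\mathcal S$ as follows.

1. If $\mathcal S$ is empty, discard it. Otherwise let $(\mu,X)$ maximize $\Psi$ over $\mathcal S$.
2. Let $s^2$, with $s\ge0$, be the largest eigenvalue of $G\Sigma G'$, and let $w$ be a corresponding unit eigenvector. If $s\le1$, return $(\mu,X)$ and stop.
3. Put $z=G'w$ and $t=z'\mu$. Create three children. Each consists of the pairs $(\tilde\mu,\tilde X)\in\mathcal S$ that satisfy one of
$$
z'\tilde\mu\ge t+\frac s2,\qquad z'\tilde\mu\le t-\frac s2,\qquad z'\tilde Xz-2t\,z'\tilde\mu+t^2\le\frac{s^2}4 .
$$

The search fails if no node remains.

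**Proposition 1** *Suppose that $\langle G'G,X\rangle\le\Delta$ on $\mathcal R$. Then DS processes at most $3^{49\Delta+2}$ nodes. If some vector is represented in $\mathcal R$, then DS returns a pair in $\mathcal R$ with $G\Sigma G'\preceq I$.*

**Proof.** For a pair $(x,xx')$, the third constraint reads $|z'x-t|\le s/2$. Hence a vector represented in a node is represented in one of its children. It remains to bound the depth.

Let $M$ be the matrix of the maximizer at a node that branches, so that $s>1$. Let $\tilde M$ be the matrix of any pair in a child. The vectors

$$
p_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad p_1=\frac1{\sqrt{1+s^2}}\begin{pmatrix}-t\\ w\end{pmatrix}
$$

satisfy $p_0'Mp_0=p_1'Mp_1=1$ and $p_0'Mp_1=0$. In the first two children,

$$
|p_0'(\tilde M-M)p_1|\ge\frac{s}{2\sqrt{1+s^2}}>\frac13 .
$$

In the third child,

$$
p_1'(M-\tilde M)p_1\ge\frac{3s^2}{4(1+s^2)}>\frac13 .
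$$

So one of the eigenvalues $\nu_k>0$ of $M^{-1/2}\tilde MM^{-1/2}$ lies outside $[2/3,4/3]$. The midpoint of the two pairs belongs to the parent, and therefore

$$
\ln\det M-\ln\det\tilde M\ \ge\ 2\ln\det\frac{M+\tilde M}2-\ln\det M-\ln\det\tilde M
=\sum_k\ln\frac{(1+\nu_k)^2}{4\nu_k}\ \ge\ \ln\frac{49}{48}\ \ge\ \frac1{49}.
$$

On $\mathcal R$ we have $0\le\Psi\le\operatorname{trace}(G\Sigma G')\le\Delta$. Thus every nonempty node has depth at most $49\Delta$. ■

## 3 A randomized rounding method based on linear programming

Write $c=\sqrt{2/\pi}$ and $Q=B'B$, with $B$ square. Let $L$ be the row space of $A$, so $\dim L\le m$. Linear programming duality gives

$$
\max_{y\in K}w'y=\min_{h\in L}\|w-h\|_1\qquad(w\in\Re^n). \tag{2}
$$

### 3.1 The rounding step

Suppose that the objective is $\|Cy\|^2$ for some matrix $C$. We draw a normal vector $\xi$ and maximize the linear function $(C\xi)'Cy$ over $K$. If $A=e'$ and $n$ is even, this assigns $+1$ to the larger half of the entries of $C'C\xi$. It is then the median rule of Heuristic H3 in [6], applied to $C'C\xi$ in place of $\xi$.

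We begin with an elementary inequality. Let $\Phi$ be the standard normal distribution function.

**Lemma 1** *Every normal variable $W$, centered or not, satisfies $\mathrm E|W|\ge c\sqrt{\mathrm E[W^2]}$.*

**Proof.** Write $W=a+b\gamma$ with $\gamma$ standard normal. The case $b=0$ is trivial, so let $b>0$. The function $g(a)=\mathrm E|a+b\gamma|$ is even. Its derivative $2\Phi(a/b)-1$ vanishes at 0 and is concave on $[0,\infty)$. The derivative divided by $a$ is therefore nonincreasing, so $s\mapsto g(\sqrt s)$ is concave. For an independent copy $\tilde\gamma$ of $\gamma$, Jensen's inequality gives

$$
g(a)\ge\mathrm E[g(a\tilde\gamma)]=\mathrm E|a\tilde\gamma+b\gamma|=c\sqrt{a^2+b^2}.\qquad■
$$

The next lemma combines a net with concentration, as in Milman's proof of Dvoretzky's theorem. We use two standard facts (see [4]).

- If $u$ is normal with covariance at most $\lambda I$ and $\varphi$ is $\Gamma$-Lipschitz, then each of the events $\pm(\varphi(u)-\mathrm E\varphi(u))>\eta$ has probability at most $\exp(-\eta^2/(2\Gamma^2\lambda))$.
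- A ball of radius $r$ in a normed space of dimension at most $m$ has an $\eta$-net of at most $(1+2r/\eta)^m$ points.

**Lemma 2** *Let $\Gamma\ge1$ and $0<\eta\le1/10$, and suppose that $\|Cx\|\le\Gamma$ for all $x\in[-1,1]^n$. Let $\xi$ be a normal vector with mean $\mu$, where $A\mu=0$ and $\mathrm E[\xi_j^2]\le1$ for all $j$. Suppose that $u=C\xi$ satisfies*

$$
\mathrm E\|u\|^2=1,\qquad \operatorname{Cov}(u)\preceq\lambda I,\qquad \frac1\lambda\ge\frac{4\Gamma^2m}{\eta^2}\ln\frac{9\Gamma}\eta .
$$

*Then, with probability at least $3/4$, every maximizer $y$ of $u'Cy$ over $K$ satisfies $\|Cy\|\ge c-3\eta$.*

**Proof.** For $h\in L$ let $\varphi_h(u)=\|C'u-h\|_1$. Lemma 1, the Cauchy–Schwarz inequality and $h'\mu=0$ give

$$
\mathrm E[\varphi_h(u)]\ \ge\ c\sum_j\sqrt{\mathrm E[(C'u-h)_j^2]}\ \ge\ c\sum_j\mathrm E[(C'u-h)_j\,\xi_j]
=c\,(\mathrm E\|u\|^2-h'\mu)=c .
$$

For every $v$ we have $\|C'v\|_1=\max_{x\in[-1,1]^n}v'Cx\le\Gamma\|v\|$. Hence $\varphi_h$ is $\Gamma$-Lipschitz.

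Put $R=9\Gamma/\eta$. Let $\mathcal N$ be an $\eta$-net, in the norm $\|\cdot\|_1$, of $\{h\in L:\|h\|_1\le4\Gamma\}$, with $|\mathcal N|\le R^m$. Each event $\varphi_h(u)<c-\eta$ with $h\in\mathcal N$ has probability at most $R^{-2m}$. So does the event $\|u\|>1+\eta$. With probability at least $1-2/R\ge3/4$, none of them occurs.

Assume this, and let $h^*$ minimize $\varphi_h(u)$ over $L$. Comparison with $h=0$ gives

$$
\|h^*\|_1\le\varphi_{h^*}(u)+\|C'u\|_1\le2\|C'u\|_1\le4\Gamma .
$$

So $h^*$ is within $\eta$ of $\mathcal N$, and (2) yields $u'Cy=\varphi_{h^*}(u)\ge c-2\eta$. Finally,

$$
\|Cy\|\ge\frac{c-2\eta}{1+\eta}\ge c-3\eta.\qquad■
$$

### 3.2 Bounding the objective on the whole cube

Lemma 2 requires a bound on the entire cube, whereas $q$ can be much larger there than on $K$. We show that the excess is confined to $O(m)$ directions. In the spirit of John's maximal ellipsoid, consider the following problem in a symmetric matrix $T\succ0$ and a vector $b$:

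$$
\begin{aligned}
\text{Maximize}\quad&\ln\det T\\
\text{subject to}\quad&T\preceq I,\quad B'TB\preceq\operatorname{Diag}(b),\quad e'b\le9 .
\end{aligned}\tag{3}
$$

Problem (3) is strictly feasible. Its constraints force $b\ge0$, so its superlevel sets are compact and the maximum is attained. For an optimal $T$, let $F$ be the span of the eigenvectors with eigenvalue less than $1/2$. Let $P$ be the orthogonal projector onto $F^\perp$.

**Lemma 3** *We have $\|PBx\|^2\le18$ for all $x\in[-1,1]^n$. If $Z_K\le2$, then $\dim F\le1800m$.*

**Proof.** On the cube, $x'B'TBx\le e'b\le9$. Since $P\preceq2T$, the first claim follows.

The optimality conditions for (3) provide multipliers $Y\succeq0$, $X\succeq0$ and $t\ge0$ with

$$
T^{-1}=Y+BXB',\qquad X_{jj}=t\ \ (j=1,\dots,n),
$$

$$
Y(I-T)=0,\qquad\langle X,B'TB\rangle=t\,e'b=9t .
$$

The range of $Y$ lies in the eigenspace of $T$ for the eigenvalue 1. Hence $T^{1/2}YT^{1/2}=Y$, and $Y$ vanishes on $F$. It follows that

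$$
W:=T^{1/2}BXB'T^{1/2}=I-Y
$$

satisfies $0\preceq W\preceq I$ and acts as the identity on $F$. Thus $\dim F\le\operatorname{trace}W=9t$.

Suppose that $9t>1800m$. Let $C=T^{1/2}B/3$, so that $\|Cx\|\le1$ on the cube. Let $\xi$ have distribution $N(0,X/t)$. Then $\mathrm E[\xi_j^2]=1$. The covariance of $C\xi$ is $W/(9t)$, which has trace 1 and is at most $I/(1800m)$.

Since $400\ln90<1800$, Lemma 2 applies with $\Gamma=1$ and $\eta=1/10$. It yields a point $y\in K$ with $\|Cy\|\ge c-0.3>0.49$. But $T\preceq I$ implies $\|Cy\|^2\le q(y)/9\le2/9<0.49^2$, a contradiction. ■

### 3.3 Quadratic optimization with exact linear constraints

Fix $0<\epsilon\le1/2$, and set

$$
\eta=\frac\epsilon8,\qquad\frac1\lambda=\frac{100m}{\eta^2}\ln\frac{45}\eta .
$$

The maximum $Z_K$ is attained at a vertex of $K$. So either $Z_K=0$ or $|\ln Z_K|$ is polynomially bounded in the input length. In the second case, multiplying $Q$ by one of $\mathrm{poly}/\eta$ powers of $1+\eta$ achieves

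$$
1+\eta\le Z_K\le(1+\eta)^2\le2 . \tag{4}
$$

**The linear programming rounding algorithm (A1)**

Carry out Steps 1–4 for each of these scalings of $Q$.

1. Solve (3) to obtain $F$ and $P$. If $\dim F>1800m$, skip this scaling. Otherwise let $\mathcal F$ be an $\eta$-net of the unit sphere of $F$, consisting of unit vectors. If $F=\{0\}$, put $\mathcal F=\{0\}$.
2. For each $f\in\mathcal F$, find $h_f\in L$ minimizing $\|B'f-h\|_1$, and form
$$
C_f=\begin{pmatrix}(B'f-h_f)'\\ PB\end{pmatrix}.
$$
3. For each $f$, run DS with $G=C_f/\sqrt\lambda$ on
$$
\mathcal R_f=\{(\mu,X):\ X\succeq\mu\mu',\ A\mu=0,\ X_{jj}\le1\ (j=1,\dots,n),\ \langle C_f'C_f,X\rangle=1\}.
$$
4. Whenever DS returns a pair, draw $\lceil\log_4(1/\eta)\rceil$ independent vectors $\xi$ from $N(\mu,\Sigma)$. For each of them, compute a vertex $y$ of $K$ maximizing $(C_f\xi)'C_fy$.

Return the best vertex found, or any vertex of $K$ if none was found.

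**Theorem 1** *Let $Q\succeq0$ and $0<\epsilon\le1/2$. Algorithm A1 runs in time $2^{O(m\epsilon^{-2}\log(1/\epsilon))}\,\mathrm{poly}$. Its output $y\in[-1,1]^n$ satisfies:*

**(a)** *$Ay=0$.*

**(b)** *At most $m$ coordinates of $y$ differ from $\pm1$.*

**(c)** *$\mathrm E[q(y)]\ge(2/\pi-\epsilon)Z_K$.*

**Proof.** Parts (a) and (b) hold for every vertex of $K$.

If $k=\dim F\ge1$, construct $\mathcal F$ by normalizing the points of the lattice $(\eta/\sqrt k)\mathbb Z^k$ whose norm lies in $[1/2,2]$. By a volume comparison there are $(O(1)/\eta)^k=2^{O(m\log(1/\eta))}$ of them. Proposition 1 applies to each search with $\Delta=1/\lambda$. This gives the running time.

For (c) we may assume $Z_K>0$, and we consider a scaling that satisfies (4). By (2),

$$
\|B'f-h_f\|_1=\max_{y\in K}f'By\le\sqrt2 .
$$

With Lemma 3, this shows that $\|C_fx\|^2\le2+18<25$ on the cube. For $y\in K$ we have $h_f'y=0$, and hence

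$$
\|C_fy\|^2=(f'By)^2+\|PBy\|^2\le q(y). \tag{5}
$$

Let $y^*$ attain $Z_K$, and put $p=(I-P)By^*$. Some $f\in\mathcal F$ satisfies $f'By^*=f'p\ge(1-\eta^2/2)\|p\|$. For this $f$,

$$
\|C_fy^*\|^2\ge(1-\eta^2)Z_K\ge(1-\eta^2)(1+\eta)\ge1 .
$$

So $y^*/\|C_fy^*\|$ is represented in $\mathcal R_f$, and DS returns a pair with $C_f\Sigma C_f'\preceq\lambda I$.

Since $\mathrm E[\xi\xi']=X$, all hypotheses of Lemma 2 hold with $\Gamma=5$. By that lemma, (5) and (4), with probability at least $1-\eta$ one of the vertices computed in Step 4 has

$$
q(y)\ge(c-3\eta)^2\ge\frac2\pi-5\eta\ge\Big(\frac2\pi-7\eta\Big)Z_K .
$$

As $q\ge0$, the expected value of the output is at least $(2/\pi-8\eta)Z_K$. ■

By *independent rounding* of $y\in[-1,1]^n$ we mean choosing independent signs $\hat x_j$ with means $y_j$. It satisfies

$$
\mathrm E[q(\hat x)\mid y]=q(y)+\sum_jq_{jj}(1-y_j^2)\ge q(y). \tag{6}
$$

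**Corollary 1** *Independent rounding of the output of A1 gives $\hat x\in\{-1,1\}^n$ such that, for all $i$,*

$$
\mathrm E[a_i'\hat x]=0,\qquad
\mathrm E[(a_i'\hat x)^2]\le\min\{\|a_i\|^2,\ m\|a_i\|_\infty^2\},\qquad
\mathrm E[q(\hat x)]\ge\Big(\frac2\pi-\epsilon\Big)Z_K .
$$

*In particular, the relative violation is at most $1/\sqrt n$. If $A$ is totally unimodular and (QP) is feasible, then $A\hat x=0$ always.*

**Proof.** Given $y$, the variable $a_i'\hat x$ has mean 0 and variance $\sum_ja_{ij}^2(1-y_j^2)$. This sum has at most $m$ nonzero terms. The bound on the objective follows from (6).

For the last claim, substitute $y=2z-e$. Then $K$ becomes $\{z: 0\le z\le e,\ Az=Ae/2\}$, and feasibility of (QP) makes $Ae/2$ integral. By total unimodularity every vertex of $K$ is boolean, so $\hat x=y$. ■

## 4 A threshold rounding method for arbitrarily many constraints

When $m$ is large, we use DS to make $\Sigma$ itself small, and then round each coordinate by a shifted threshold. Such thresholds appear in [20], and shrinking all biases by a common factor is an idea of [3]. We shrink both the mean and the linear Gaussian component by exactly $c$. The objective can then be bounded by the orthogonal decomposition of Rietz (see Alon and Naor [2]).

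**The threshold rounding algorithm (A2)**

Let $0<\delta\le1$, and scale $Q$ to be integral. If $\delta^2n<2$, solve (QP) by enumeration. Otherwise put $\Lambda=\delta^2n/12$ and proceed as follows.

1. Apply DS with $G=I/\sqrt\Lambda$ to the relaxations
$$
\mathcal R_v=\{(\mu,X):\ X\succeq\mu\mu',\ A\mu=0,\ X_{jj}=1\ (j=1,\dots,n),\ \langle Q,X\rangle\ge v\}.
$$
By binary search, find an integer $v\ge0$ such that DS returns a pair $(\mu,X)$ for $v$ and fails for $v+1$.
2. Define $\sigma_j$, $t_j$ and $\theta_j$ by
$$
\sigma_j=\sqrt{1-\mu_j^2},\qquad 2\Phi(t_j)-1=c\mu_j,\qquad\theta_j=\sigma_j\exp(t_j^2/2).
$$
3. Draw $\xi$ from $N(\mu,\Sigma)$. If $\sigma_j=0$, put $y_j=c\mu_j$. Otherwise put $\gamma_j=(\xi_j-\mu_j)/\sigma_j$ and
$$
y_j=\theta_j\operatorname{sign}(\gamma_j+t_j)+(1-\theta_j)\,c\mu_j .
$$
4. Obtain $\hat x$ from $y$ by independent rounding.

**Theorem 2** *Let $Q\succeq0$, let (QP) be feasible, and let $0<\delta\le1$. Algorithm A2 runs in time $2^{O(1/\delta^2)}\,\mathrm{poly}$. Its output $\hat x\in\{-1,1\}^n$ satisfies the following for every $a$ in the row space of $A$:*

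**(a)** *$\mathrm E[a'\hat x]=0$.*

**(b)** *$\mathrm E[\exp(a'\hat x)]\le\exp(\delta^2n\|a\|^2/2)$, and hence $\sqrt{\mathrm E[(a'\hat x)^2]}\le\delta\,\|a\|\,\|\hat x\|$.*

**(c)** *$\mathrm E[q(\hat x)]\ge(2/\pi)Z_{QP}$.*

The proof uses the following form of the Brascamp–Lieb inequality, from Chen, Dafnis and Paouris [8, Theorem 1(i)]. Let $\gamma_1,\dots,\gamma_k$ be jointly normal and individually standard, with covariance matrix at most $\operatorname{Diag}(p_1,\dots,p_k)$. Then, for nonnegative measurable functions $g_j$,

$$
\mathrm E\prod_jg_j(\gamma_j)\le\prod_j\big(\mathrm E[g_j(\gamma_j)^{p_j}]\big)^{1/p_j}. \tag{7}
$$

We also need one lemma.

**Lemma 4** *In A2 we have $\theta_j\le1$ and $\theta_j^2\le6\sigma_j^2$. Moreover, $y\in[-1,1]^n$, $\mathrm E[y]=c\mu$ and $\mathrm E[yy']\succeq c^2X$.*

**Proof.** For a standard normal $\gamma$,

$$
\mathrm E[\operatorname{sign}(\gamma+t_j)]=c\mu_j,\qquad
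\mathrm E[\gamma\operatorname{sign}(\gamma+t_j)]=c\exp(-t_j^2/2). \tag{8}
$$

By Lemma 1 and $\sigma_j^2+\mu_j^2=1$,

$$
c\exp(-t_j^2/2)+c\,t_j\mu_j=\mathrm E|\gamma+t_j|\ge c\sqrt{1+t_j^2}\ge c\,(\sigma_j+t_j\mu_j).
$$

Thus $\theta_j\le1$, and so $|y_j|\le1$. Also $\Phi(|t_j|)\le(1+c)/2<0.9$, which gives $|t_j|<1.3$ and $\exp(t_j^2)<6$.

Let $r=y-c\xi$. If $\sigma_j=0$, then $r_j=0$. Otherwise $r_j$ is a function of $\gamma_j$, and (8) shows that $\mathrm E[r_j]=\mathrm E[r_j\gamma_j]=0$. Since $\mathrm E[\xi_k\mid\gamma_j]$ is affine in $\gamma_j$, it follows that $\mathrm E[r_j\xi_k]=0$ for all $k$. Therefore $\mathrm E[y]=c\mu$ and $\mathrm E[yy']=c^2X+\mathrm E[rr']$. ■

**Proof of Theorem 2.** If $\delta^2n<2$, enumeration examines at most $2^{2/\delta^2}$ vectors and returns an optimal solution. So assume $\delta^2n\ge2$.

Proposition 1 applies with $\Delta=12/\delta^2$. The search succeeds for every $v\le Z_{QP}$, and it fails for $v>\sum_{i,j}|q_{ij}|$. So the binary search makes polynomially many calls. Since $Z_{QP}$ is an integer, it ends with $v\ge Z_{QP}$. The resulting pair has $\Sigma\preceq\Lambda I$. By (6) and Lemma 4,

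$$
\mathrm E[q(\hat x)]\ge\langle Q,\mathrm E[yy']\rangle\ge c^2\langle Q,X\rangle\ge\frac2\pi Z_{QP},
$$

which is (c).

On the indices with $\sigma_j>0$, the covariance matrix of the $\gamma_j$ is at most $\operatorname{Diag}(p_j)$, where $p_j=\Lambda/\sigma_j^2$. The variable $y_j-c\mu_j$ is centered and lies in an interval of length $2\theta_j$. For $a\in L$ we have $a'\mu=0$. Hence (7), Hoeffding's lemma and Lemma 4 give

$$
\mathrm E[\exp(a'y)]=\mathrm E[\exp(a'(y-c\mu))]\le\exp\Big(\frac12\sum_{j:\,\sigma_j>0}p_ja_j^2\theta_j^2\Big)\le\exp(3\Lambda\|a\|^2).
$$

By Hoeffding's lemma again, independent rounding multiplies this bound by at most $\exp(\|a\|^2/2)$. Since $3\Lambda+1/2\le\delta^2n/2$, the first claim of (b) follows. Replacing $a$ by $sa$ and expanding at $s=0$ gives (a) and the second claim of (b). ■

The value of $q$ may be very large on the rare samples that violate some row badly. Rejecting those samples therefore needs an additional argument.

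**Corollary 2** *Let $Q\succeq0$, let (QP) be feasible, and let $0<\epsilon,\delta\le1/2$. In expected time $(m/(\epsilon\delta))^{O(1/\delta^2)}\,\mathrm{poly}$, one can generate $\hat x\in\{-1,1\}^n$ that always satisfies $|a_i'\hat x|\le\delta\|a_i\|\|\hat x\|$ for all $i$, and for which $\mathrm E[q(\hat x)]\ge(2/\pi-\epsilon)Z_{QP}$.*

**Proof.** Put $p=\epsilon\delta^2/8$, $\ell=2\ln(2m/p)$ and $\delta_1=\delta/\sqrt\ell$. If $\delta_1^2n<4$, solve (QP) by enumeration.

Otherwise let $Z_0$ be the maximum of $q$ over $[-1,1]^n$. With probability $1-\epsilon$, run A2 with parameter $\delta_1$. With probability $\epsilon$, use Nesterov's algorithm [17] to obtain a boolean vector $x^0$ with $\mathrm E[q(x^0)]\ge(2/\pi)Z_0$, and round $(\delta/2)x^0$ independently.

In the first case, Theorem 2(b) shows that a given row exceeds its bound with probability at most $2\exp(-\ell/2)=p/m$. In the second case $|a_i'(\delta/2)x^0|\le\delta\sqrt n\|a_i\|/2$, so Hoeffding's inequality bounds this probability by $2\exp(-\delta^2n/8)\le p/m$.

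Let $\mathcal G$ be the event that all rows meet their bounds. Then $\Pr(\mathcal G)\ge1-p$, and

$$
\mathrm E[q(\hat x)\mathbf 1_{\mathcal G}]\ge(1-\epsilon)\frac2\pi Z_{QP}+\frac{\epsilon\delta^2}{2\pi}Z_0-pZ_0\ge\Big(\frac2\pi-\epsilon\Big)Z_{QP}.
$$

Repeat the experiment until $\mathcal G$ occurs. ■

## 5 Lower bounds

By [7], the constant $2/\pi$ in Theorems 1 and 2 cannot be increased unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $A=0$. We now turn to the running times.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) of Dinur [10] and Manurangsi and Raghavendra [15]; see also [9]. It asserts that, for some $\kappa,\beta_0>0$, no bounded-error algorithm running in time $O(2^{\beta_0N})$ distinguishes the following two kinds of 3-CNF formulas with $N$ variables and $O(N)$ clauses:

- satisfiable formulas;
- formulas in which every assignment falsifies at least a fraction $\kappa$ of the clauses.

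**Theorem 3** *Assume randomized Gap-ETH, and let $1/2<\rho\le1$. There is $\beta>0$ for which no randomized algorithm does the following. On every feasible instance of (QP) with $Q\succeq0$, it returns $y\in[-1,1]^n$ with $\mathrm E[q(y)]\ge\rho Z_{QP}$, and either*

**(a)** *it runs in time $2^{\beta m}\,\mathrm{poly}$ and ensures $\mathrm E[(a_i'y)^2]\le\|a_i\|^2$ for all $i$; or*

**(b)** *given $\delta$ as part of the input, it runs in time $2^{\beta/\delta^2}\,\mathrm{poly}$ and ensures $\mathrm E[(a_i'y)^2]\le\delta^2n\|a_i\|^2$ for all $i$.*

**Proof.** Put $\eta=(\rho-1/2)/5$, and choose $k$ with $(1-\kappa)^k\le\eta/2$. Given a formula, draw $J=\lceil4N/\eta^2\rceil$ independent uniform $k$-tuples of clauses. An assignment satisfies a tuple if it satisfies all $k$ clauses.

For a formula of the second kind, a fixed assignment satisfies more than $\eta J$ tuples with probability at most $\exp(-J\eta^2/2)\le\exp(-2N)$. So with probability $1-o(1)$ no assignment does. It therefore suffices to find such an assignment, with constant probability, whenever the formula is satisfiable.

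*The instance.* For a tuple $\tau$, let $V_\tau$ consist of its variables and an extra index 0. Let $S_\tau$ be the set of $\alpha\in\{-1,1\}^{V_\tau}$ that have $\alpha_0=1$ and satisfy $\tau$. If some $S_\tau$ is empty, the formula is unsatisfiable and we stop.

Introduce coordinates $y_0,\dots,y_N$, and a coordinate $y_{\tau,z}$ for each $\tau$ and each $z\in\{-1,1\}^{S_\tau}$. Define

$$
p_\tau(\alpha)=2^{-|S_\tau|}\sum_zz_\alpha\,y_{\tau,z}\quad(\alpha\in S_\tau),\qquad q(y)=\frac1J\sum_\tau\|p_\tau\|^2 .
$$

For each $\tau$, impose the homogeneous equations

$$
y_{\tau,z}=\sum_{\alpha\in S_\tau}z_\alpha\,p_\tau(\alpha)\quad(z\in\{-1,1\}^{S_\tau}),\qquad
y_j=\sum_{\alpha\in S_\tau}\alpha_j\,p_\tau(\alpha)\quad(j\in V_\tau).
$$

For a constant $C_0$ depending only on $k$, each tuple contributes at most $C_0$ equations, each with squared norm at most $C_0$. Both $m$ and $n$ are $O(N)$.

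By Bessel's inequality, $\|p_\tau\|\le1$ on the cube. Given a satisfying assignment, put $y_0=1$, let $y_1,\dots,y_N$ be the assignment, and put $y_{\tau,z}=z_\alpha$, where $\alpha=(y_j)_{j\in V_\tau}$. This boolean point is feasible and has value 1. So $Z_{QP}=1$.

*Decoding.* Suppose that a random $y\in[-1,1]^n$ satisfies

$$
\mathrm E[q(y)]\ge\rho,\qquad\mathrm E[(a_i'y)^2]\le\eta^3/C_0\quad\text{for all }i. \tag{9}
$$

Assign to variable $j$ the value $\operatorname{sign}(y_0y_j)$. Call $\tau$ *accurate* if all its equations hold to within $\eta$. By Markov's inequality, each tuple is accurate with probability at least $1-\eta$.

For an accurate tuple, the equation with $z=\operatorname{sign}(p_\tau)$ gives $\|p_\tau\|_1\le1+\eta$. Suppose in addition that $\|p_\tau\|^2>1/2+2\eta$. Since $1/2+2\eta\ge(1+\eta)(1/2+\eta)$, some $\alpha$ has $|p_\tau(\alpha)|>1/2+\eta$. The absolute values of the other entries then sum to less than $1/2$. Hence

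$$
|y_j-\alpha_jp_\tau(\alpha)|<\frac12+\eta<|p_\tau(\alpha)|\qquad(j\in V_\tau).
$$

It follows that $\operatorname{sign}(y_0y_j)=\alpha_j$ on $V_\tau$, so $\tau$ is satisfied.

Thus every accurate unsatisfied tuple has $\|p_\tau\|^2\le1/2+2\eta$. The expected fraction of satisfied tuples is therefore at least $\rho-(1/2+2\eta)-\eta=2\eta$. So this fraction exceeds $\eta$ with probability at least $\eta$.

*Obtaining (9).* An algorithm as in (b) gives (9) when $\delta^2\le\eta^3/(C_0^2n)$, and we can choose such a $\delta$ with $1/\delta^2=O(N)$.

For (a), replace each coordinate by the average of $r=\lceil C_0^2/\eta^3\rceil$ new coordinates. This leaves $m$ and $Z_{QP}$ unchanged and divides each $\|a_i\|^2$ by $r$. The averages of the output then satisfy (9).

In both cases, a constant number of runs, each cut off at the stated time bound, distinguishes the two kinds of formulas in time $2^{O(\beta N)}\mathrm{poly}(N)$. For small $\beta$ this contradicts Gap-ETH. ■

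## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh, "Sticky Brownian rounding and its applications to constraint satisfaction problems," arXiv:1812.07769.

[2] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing* 35 (2006) 787–803.

[3] P. Austrin, S. Benabbas and K. Georgiou, "Better balance by being biased: a 0.8776-approximation for Max Bisection," *ACM Transactions on Algorithms* 13 (2016).

[4] S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

[5] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proc. 52nd FOCS* (2011).

[6] D. Bertsimas and Y. Ye, "Semidefinite relaxations, multivariate normal distributions, and order statistics," manuscript, November 1997.

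[7] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing* 13 (2017).

[8] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," arXiv:1306.2410.

[9] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan, "From Gap-ETH to FPT-inapproximability: clique, dominating set, and more," *Proc. 58th FOCS* (2017).

[10] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC Report TR16-128, 2016.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields* 176 (2020) 737–755.

[12] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM* 42 (1995) 1115–1145.

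[13] V. Guruswami and A. K. Sinop, "Faster SDP hierarchy solvers for local rounding algorithms," *Proc. 53rd FOCS* (2012).

[14] Y. Makarychev, M. R. Pittu and A. Vakilian, "Max-Cut with multiple cardinality constraints," arXiv:2507.12607.

[15] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *Proc. 44th ICALP* (2017).

[16] A. Nemirovski, C. Roos and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming* 86 (1999) 463–473.

[17] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software* 9 (1998) 141–160.

[18] Yu. Nesterov, "Global quadratic optimization via conic relaxation," CORE Discussion Paper, 1998.

[19] G. Pisier, "Grothendieck's theorem, past and present," *Bulletin of the American Mathematical Society* 49 (2012) 237–323.

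[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. 23rd SODA* (2012).

[21] L. Vandenberghe, S. Boyd and S.-P. Wu, "Determinant maximization with linear matrix inequality constraints," *SIAM Journal on Matrix Analysis and Applications* 19 (1998) 499–533.
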